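# The Approximability Threshold of the Optimal Bound for Smoothed Mutual Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Branch-and-bound search for functional dependencies $\mathbf X\to Y$ under smoothed mutual information needs an upper bound on the score of every refinement of the current contingency table. Pennerath, Mandros and Vreeken defined the optimal such bound and proved that one of its subproblems, in which the number of columns is prescribed, is NP-hard. We determine the complexity of the bound itself. Let $m$ be the number of target values and $\rho$ the share of pseudocounts in the smoothed table. For every fixed pseudocount $\alpha>0$ and every $\delta>0$, approximating the optimal bound within a factor $1+\rho m^{-\delta}$ is strongly NP-hard. Conversely, an admissible bound within a factor $1+O(\rho\log^2m)$ of the optimum can be computed in time polynomial in the number of samples and the size of the table. The same algorithm is an efficient polynomial-time approximation scheme, while no fully polynomial scheme exists unless P = NP.

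**CCS CONCEPTS:** • Information systems → Data mining; • Theory of computation → Approximation algorithms analysis.

**KEYWORDS:** smoothed mutual information, branch-and-bound, hardness of approximation

## 1 INTRODUCTION

Finding the feature sets $\mathbf X$ that best determine a target $Y$ requires both a score that resists overfitting and a way to prune the search. Mutual information corrected for chance [11] is one such score. Pennerath et al. [12] proposed another, *smoothed mutual information* (SMI), which adds a pseudocount $\alpha$ to each cell of the contingency table. The ideal pruning rule for SMI uses the **optimal bound** $\bar I_{opt}$, the largest score of any table that refines the current one.

The main theorem of [12] (their Theorem 3.2) states that a local subproblem of this maximization is NP-hard: to refine one column optimally into a *prescribed* number of columns. This leaves the complexity of $\bar I_{opt}$ open, because there the number of columns is free. The distinction matters. For $\alpha=0$ the local problem is strongly NP-hard, as shown by Kovačević et al. [10] and by Cicalese et al. [4], who also approximate it within about 0.086 bits. Yet for $\alpha=0$ the optimal bound is simply the empirical entropy of $Y$. For $\alpha>0$ we know of no earlier hardness proof or approximation guarantee for $\bar I_{opt}$.

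The closest algorithmic work concerns load balancing and bin packing. Alon et al. [1] give approximation schemes for convex functions of machine loads. Chen et al. [3] adapt the rounding of Karmarkar and Karp [9] to sums of powers of loads, and reach time polynomial in $1/\varepsilon$ when machines are numerous. Epstein and Levin [7] give an asymptotic scheme for bins whose cost depends on their load. These guarantees do not transfer directly to SMI, where the load cost is subtracted from other terms and then divided by a mass that depends on the number of columns.

This paper makes three contributions. We (1) prove that the optimal bound itself is strongly NP-hard to approximate within a factor $1+\rho m^{-\delta}$, for every fixed $\alpha>0$ and even at the root of the search, (2) match this with an admissible bound within a factor $1+O(\rho\log^2m)$, and (3) obtain an efficient approximation scheme from the same algorithm. Here $m$ is the number of target values and $\rho$ is the share of pseudocounts. Unless P = NP, the best relative error achievable in polynomial time is therefore $\rho$, up to a factor $m^{o(1)}$.

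The proofs are collected in the appendix.

## 2 SMOOTHED INFORMATION

This section recalls the score and the two bounds of [12], and states the problem.

### 2.1 Notation and basic notions

Logarithms are natural, and $\alpha>0$ is a fixed rational. The input is a table $(n_{x,y})$ of $n\ge1$ samples, with $N_X$ columns $x$ and $m\ge2$ rows $y$. The class sizes are $n_y=\sum_xn_{x,y}$.

A *refinement* is a table $T=(n_{z,y})$ of nonnegative integers in which each $x$ is replaced by a *block* of one or more columns $z$ that add up to column $x$. Columns may be empty. The *load* of column $z$ is $n_z=\sum_yn_{z,y}$.

Smoothing adds $\beta=m\alpha$ to each column, so a table with $N$ columns has mass $M(N)=n+N\beta$. Its score $\tilde I(T)\in[0,\ln m]$ is the mutual information of the distribution $(n_{z,y}+\alpha)/M(N)$. The *share of pseudocounts* of the input is

$$\rho=\frac{N_X\,m\,\alpha}{n+N_X\,m\,\alpha}.$$

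As the dataset has $n$ records, "polynomial" means polynomial in $n$, $N_X$ and $m$. Both our upper and lower bounds use this convention, so our hardness results hold in the strong sense.

### 2.2 Problem of Looseness

The closed-form bound of [12, Eq. 15] can be written as

$$\bar I_{app}=\max_{N\ge N_X}\big(\ln N+\tilde H_N(Y)-\tilde H_N(Z,Y)\big),$$

where the smoothed entropies are those of the input table padded to $N$ columns with empty ones. Fix $N_X$ and $m$, and take $N=\lceil n/\ln n\rceil$. The added columns carry a fraction $O(1/\ln n)$ of the mass, so $\tilde H_N(Z,Y)=O(1)$. Hence $\bar I_{app}\ge\ln n-\ln\ln n-O(1)$, although no score exceeds $\ln m$. The approximation ratio of $\bar I_{app}$ is thus unbounded, even for a binary target.

### 2.3 Problem statement

We study Problem 2 of [12].

**Problem 1 (Optimal Bound).** *Given $(n_{x,y})$, compute $\bar I_{opt}=\max_T\tilde I(T)$, where $T$ ranges over all refinements.*

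Any number that is at least $\bar I_{opt}$ is *admissible*, meaning that it can safely be used for pruning.

## 3 ALGORITHM

We first approximate Problem 1 from above, and then show that our accuracy is essentially the best possible.

### 3.1 Introduction

Write the score of a table with $N$ columns as $\tilde I(T)=J(T)/M(N)$. We will see that adding an empty column never lowers $J$. Adding one column per block raises $M$ by a factor of at most $1+\rho$. Our plan is to match the numerator of an optimal refinement while using only a few more columns per block.

### 3.2 Problem decomposition

For $a>0$ and $s>-a$, let

$$\psi_a(s)=(a+s)\ln(1+s/a)-s,\qquad f=\psi_\beta .$$

Then $\psi_a(0)=\psi_a'(0)=0$ and $\psi_a''(s)=1/(a+s)$.

**Property 1.** *A refinement with $N$ columns satisfies*

$$J(T)=\sum_{z,y}\psi_\alpha(n_{z,y})-\sum_zf(n_z)-R(N),$$

*where $R(N)=\sum_y(n_y+N\alpha)\ln\frac{n_y+N\alpha}{n/m+N\alpha}$ is nonnegative and nonincreasing in $N$.*

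We call the positive counts $n_{x,y}$ the *items* of block $x$. A refinement is *unsplit* if each item lies in a single column.

**Property 2.** *For any prescribed numbers $k_x\ge1$ of columns per block, some unsplit refinement maximizes the score.*

The *cost* of a partition of items into columns is $\sum_zf(n_z)$. Let $F_x(k)$ be the least cost of a partition of block $x$ into $k$ possibly empty columns, and let $C=\sum_{x,y}\psi_\alpha(n_{x,y})$. Then

$$\bar I_{opt}=\max_{(k_x)}\frac{C-\sum_xF_x(k_x)-R(N)}{M(N)},\qquad N=\sum_xk_x.\tag{1}$$

The local problem proved hard in [12] is, up to an explicit affine transformation, the computation of a single value $F_x(k)$.

Empty columns can raise the score, so the range of $N$ needs a bound.

**Property 3.** *The maximum in Eq. 1 is attained with $N\le N_{max}=3\lceil2(n+N_X+n/\alpha)\rceil$. Moreover, $\bar I_{opt}\ge\alpha^2/(2M(N_X+2)^4)$.*

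### 3.3 Local Bound

Fix a block $x$ and a number $k$ of columns. *Peeling* repeats the following step while at least two columns remain: if the largest remaining item is at least the average load of the remaining columns, give it a column of its own.

If no item or only one column is left, the partition is determined. Otherwise there remains a *core*, consisting of $k'\ge2$ columns and of items that are all smaller than their average load $A$. A partition of the core is *balanced* if all its loads lie in $[A/2,2A]$. The next property is due to Alon et al. [1], and we include its short proof.

**Property 4.** *For every convex cost function, some optimal partition agrees with peeling and is balanced on the core, if there is one.*

With many columns, we can reach the optimal cost by adding a few more.

**Property 5.** *There is a nondecreasing integer function $t(k)=O(\log^2(2k))$ with the following property. For every convex piecewise linear $f$ with $f(0)=0$, given by rational values at $0,1,\dots,n$, one can compute in polynomial time a partition with at most $k+t(k)$ columns and cost at most $F_x(k)$.*

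The rounding in the proof is that of Karmarkar and Karp [9], in the language of discrepancy [2, 6]. Such a rounding leaves some items unpacked, and packing them would normally increase the cost. We avoid this by passing to a modified cost under which they can be packed for free.

With few columns, we instead allow a small error in the cost. Let $u_x(k)=k'A^2/(A+\beta)$ if there is a core, and $u_x(k)=0$ otherwise.

**Property 6.** *For $f=\psi_\beta$ and $0<\eta\le1/8$, one can compute a partition into $k$ columns of cost at most $F_x(k)+6\eta\,u_x(k)$, using $2^{O(k/\eta)}\,\mathrm{poly}(n,m)$ arithmetic operations and evaluations of $f$.*

This error is small relative to the score, even when the score is close to zero.

**Property 7.** *Suppose each block $x$ of $T$ consists of a partition into $k_x$ columns as in Property 4, possibly with further empty columns. Then $\sum_xu_x(k_x)\le12\,J(T)$.*

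### 3.4 Global Bound

Given a rational $\varepsilon\in(0,1]$, put $\eta=\varepsilon/400$. Choose $k_0=O(\eta^{-1}\log^2(1/\eta))$ such that $t(k)\le\eta k$ for all $k\ge k_0$. The algorithm has four steps.

1. For each block and each $k\le m$, compute the partition of Property 5. If $k<k_0$, also compute that of Property 6. These are the *candidates* of the block.
2. By dynamic programming over the blocks, find for each $j$ the least total cost $G(j)$ of one candidate per block, with $j$ columns in total.
3. Maximize $(C-G(j)-R(N))/M(N)$ over $j\le N\le2N_{max}+N_Xt(m)$.
4. Multiply the result by $1+\Delta$, where $\Delta=\min\{\varepsilon/2,\ t(m)\rho\}$.

**Theorem 3.1.** *In deterministic time $2^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}\,\mathrm{poly}(n,N_X,m)$ one can compute a rational $\bar I_\varepsilon$ such that*

$$\bar I_{opt}\le\bar I_\varepsilon\le\big(1+\min\{\varepsilon,\ 2t(m)\rho\}\big)\,\bar I_{opt}.$$

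*In particular, $\varepsilon=1$ gives in polynomial time an admissible bound within a factor $1+O(\rho\log^2m)$ of the optimum, with an absolute implied constant.*

Appendix 5.1.7 gives the proof and accounts for numerical precision.

### 3.5 Problem complexity

We reduce from 3-Partition. The input consists of positive integers $a_1,\dots,a_{3q}<b$ with sum $qb$, and the question is whether they form $q$ triples of sum $b$. This problem is NP-complete even in unary [8].

Since the number of columns is free, the score itself has to enforce it. When the score is close to $\ln m$, the pseudocounts of a new column act as a price of about $\beta\ln m$, and the best load at that price is also about $\beta\ln m$. We scale the instance so that a correct triple has this load.

Let $m\ge\max\{3q+1,100b/\alpha\}$. Choose an integer $\kappa$ such that $B=100b\kappa$ satisfies

$$\beta\ln m\le B\le\beta(\ln m+2).$$

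The *light* items are $s_i=\kappa(33b+a_i)\in[0.33B,0.34B]$. Each block contains all light items and $p$ *heavy* items of an integer size $B'\ge B$. We use two layouts.

- The *root table* has $N_X=1$, $p=m-3q$ and $B'=B$.
- The *cyclic table* has $N_X=m$, $p=1$ and any $B'\ge B$. Its columns are the $m$ cyclic shifts of $(s_1,\dots,s_{3q},B',0,\dots,0)$.

Define

$$N^0=N_X(q+p),\qquad F^0=qf(B)+pf(B'),\qquad\tau=\frac{C-N_XF^0-R(N^0)}{M(N^0)}.$$

**Property 8.** *There is an absolute constant $m_0$ such that the following holds for both tables when $m\ge m_0$. If the 3-Partition instance is solvable, then $\bar I_{opt}\ge\tau$. Otherwise*

$$\bar I_{opt}\le\tau-\frac{\rho\ln m}{480000\,b^2}.$$

Taking $m$ much larger than $b$ gives the lower bound.

**Theorem 3.2.** *Fix rationals $\alpha,\delta,\gamma>0$. It is strongly NP-hard to approximate $\bar I_{opt}$ within an additive error $\rho m^{-\delta}\ln m$, and hence within a factor $1+\rho m^{-\delta}$. This holds under either of the following restrictions:*

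*(i) $N_X=1$;*

*(ii) all class sizes are equal and $m^{-\gamma}/6\le\rho\le m^{-\gamma}$.*

*Furthermore, if $\mathrm{NP}\not\subseteq\bigcap_{c>0}\mathrm{DTIME}(2^{\ell^c})$, where $\ell$ is the input length, then there is a constant $K$ such that no polynomial-time algorithm achieves the factor $1+\rho/\ln^Km$.*

The proof is in Appendix 5.1.9. Part (ii) shows that the two theorems match at every polynomial scale of $\rho$. Theorem 3.2 also excludes a fully polynomial approximation scheme unless P = NP.

The values $F_x(k)$ for $k\le m$ determine $\bar I_{opt}$ through Steps 2 and 3. Theorem 3.2 therefore implies the hardness of the local problem of [12], under Turing reductions, for every fixed $\alpha>0$. These values can be found by dynamic programming over subsets in time $3^m\,\mathrm{poly}(n,N_X,m)$, so $m$ has to grow in any hardness proof.

## 4 CONCLUSION

We strengthened the NP-hardness of a subproblem of the optimal SMI bound to an approximability threshold for the bound itself. A relative error $O(\rho\log^2m)$ is achievable in polynomial time, and a relative error $\rho m^{-\delta}$ is NP-hard.

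These results are asymptotic. Their constants are large and we have not run experiments, so we make no claim about practical search times. It remains open to find the exact logarithmic factor, and to obtain a comparable guarantee without linear programming.

## 5 APPENDIX

### 5.1 Proofs

We write $P_z$ for the smoothed distribution of $Y$ in column $z$, $P_Y$ for the smoothed marginal, $U$ for the uniform distribution, and $D$ for the Kullback–Leibler divergence. Pinsker's inequality [5] states that $D(P\|Q)\ge2\,\mathrm{TV}(P,Q)^2$, where $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

#### 5.1.1 Proof of Properties 1 and 2

We have

$$J(T)=\sum_z(n_z+\beta)D(P_z\|P_Y)=\sum_z(n_z+\beta)D(P_z\|U)-M(N)D(P_Y\|U).\tag{2}$$

Here $M(N)D(P_Y\|U)=R(N)$, which is therefore nonnegative, and

$$(n_z+\beta)D(P_z\|U)=\sum_y(n_{z,y}+\alpha)\ln\frac{1+n_{z,y}/\alpha}{1+n_z/\beta}=\sum_y\psi_\alpha(n_{z,y})-f(n_z).$$

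Differentiation and Jensen's inequality give

$$R'(N)=\alpha\sum_y\ln\frac{n_y+N\alpha}{n/m+N\alpha}\le0.\tag{3}$$

This proves Property 1.

For Property 2, fix all entries except those of row $y$ in block $x$. Call these $v_z$, and let $o_z\ge0$ be the load of the other rows in column $z$. Up to a constant, $J=\sum_z(\psi_\alpha(v_z)-f(v_z+o_z))$. Each term has second derivative

$$\frac1{\alpha+v_z}-\frac1{\beta+v_z+o_z}\ge0.$$

So $J$ is convex on the simplex $\{v\ge0:\sum_zv_z=n_{x,y}\}$ and is maximized at a vertex. Treating the items one after another gives an unsplit refinement with no smaller score. □

#### 5.1.2 Proof of Property 3

Let $V=\sum_y(n_y-n/m)^2$. Since $R(N)=\sum_y\psi_{n/m+N\alpha}(n_y-n/m)$, Taylor's theorem gives

$$\frac V{2(N\alpha+n)}\le R(N)\le\frac V{2N\alpha}.$$

Let $T$ have $N>N_{max}=3N_1$ columns. Delete its empty columns, keeping at least one column per block. The resulting table $T_0$ has $N_0\le n+N_X$ columns.

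The quantity $Q=J(T)+R(N)$ is unaffected by empty columns, and $Q\ge R(N_0)$ because $J(T_0)\ge0$. From $N_1\alpha\ge2(N_0\alpha+n)$ we get $R(N_1)\le R(N_0)/2\le Q/2$. Hence $T_0$ padded to $N_1$ columns scores at least $Q/(2M(N_1))$. On the other hand, $\tilde I(T)\le Q/M(N)\le Q/(2M(N_1))$, since $N_1\beta\ge n$. This proves the first claim.

For the second, take the input table, move one sample to a new column of its block, and add an empty column. With $M=M(N_X+2)$, the smoothed distribution has a $2\times2$ minor equal to $\alpha/M^2$ on these two columns. The product of its marginals has the corresponding minor equal to zero. All entries lie in $[0,1]$, so the two distributions are at $\ell_1$ distance at least $\alpha/M^2$. Pinsker's inequality gives the claim. □

#### 5.1.3 Proof of Property 4

Among the optimal partitions, take one with the least sum of squared loads. Let $A$ be its average load and $L_{min}\le A$ its least load. Every item $s$ in a column of load $L$ satisfies $L-s\le L_{min}$. Otherwise, moving $s$ to the lightest column would lower the sum of squares without raising the cost.

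Suppose an item of size at least $A$ shares a column of load $L$ with an item $s$. Then $A\le L-s\le L_{min}$ and $L>A$, which contradicts the definition of $A$. By induction, this justifies every peeling step.

In a core, all items are smaller than $A$, so every load is at most $L_{min}+A\le2A$. The heaviest column has load $L\ge A$ and thus at least two items. Its smallest item is at most $L/2$, so $L_{min}\ge L/2\ge A/2$. □

#### 5.1.4 Proof of Property 5

By Property 4 it suffices to treat a core. We rename its number of columns $k$. Let $P$ be an optimal balanced partition of it.

We use a standard operation, *bundling at scale $\omega$*. Start with the items as *objects*, and glue two objects together as long as two are smaller than $\omega$. The items smaller than $\omega$, called *small*, end up in *bundles* of size less than $2\omega$. The other items are untouched. At most $kA/\omega+1$ objects remain.

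*A modified cost.* Put $\theta=A/2$ and

$$\hat f(L)=\max\{f(L),\ Lf(\theta)/\theta\}.$$

This function is convex, is linear on $[0,\theta]$, and equals $f$ from $\theta$ on. For a column $S$ of objects, which we identify with their sizes, let

$$c(S)=\hat f\Big(\sum_{s\in S}s\Big)-\sum_{s\in S}\hat f(s).$$

For a partition, $c$ is the sum over its columns. We need three facts.

(a) Shrinking or deleting an object does not raise $c(S)$, because $\hat f(L+s)-\hat f(s)$ is nondecreasing in $s$ for $L\ge0$. In particular, $c\ge0$.

(b) Objects of total size $W$ fit into at most $4W/A+1$ columns with $c=0$. Indeed, $c$ vanishes on singletons and on columns of load at most $\theta$. Start from singletons, and merge two columns as long as two have load at most $A/4$.

(c) Let $Q$ be a partition of all objects, where all bundles have size at most $\theta$. If $c(Q)\le c(P)$, then $Q$ costs at most as much as $P$. Indeed, such bundling does not change $\sum_s\hat f(s)$, and $f\le\hat f$ with equality at all loads of $P$.

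For $k\le3$, facts (b) and (c) give a solution with at most 13 columns. Assume now that $k\ge4$.

*Step 1: reducing the number of objects.* Bundle at scale $A/k$. There are at most $k^2+1$ objects, and the bundles are smaller than $2A/k\le\theta$. Set bundles aside until their total reaches $2A$ or none is left. Their total is then at most $3A$.

We claim that the retained objects have a partition into $k$ columns with loads at most $2A$ and modified cost at most $c(P)$. Let $w_z$ be the total size of the small items in column $z$ of $P$. Remove these items and insert the retained bundles one at a time, within a budget $w_z$ for column $z$. If some bundle did not fit, every column would have less than $2A/k$ of unused budget. The inserted bundles would then total more than $\sum_zw_z-2A$, which is more than was retained.

So all retained bundles fit. The value of $c$ on a column depends on its small items or bundles only through their total size. It is nondecreasing in that total, since the slope of $\hat f$ is everywhere at least $f(\theta)/\theta$. This proves the claim.

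*Step 2: a linear program.* Give a weight $\lambda_S\ge0$ to each nonempty set $S$ of retained objects with load at most $2A$. Minimize $\sum_S\lambda_Sc(S)$, subject to $\sum_S\lambda_S\le k$ and to each object being covered with total weight exactly 1. By Step 1, the optimum is at most $c(P)$.

This program has a flow formulation of polynomial size. Sets correspond to paths through nodes $(i,L)$, where $L\le2A$ is the load chosen among the first $i$ objects. The arcs that take object $i$ must carry total flow 1, and the total flow is at most $k$. Up to a constant, the objective charges $\hat f(L)$ per unit of flow that ends at load $L$.

Solve this program and decompose the flow into paths. Then pass to a basic solution with the same coverage, total weight and objective. At most $k^2+3$ weights are positive, and all are at most 1.

*Step 3: rounding.* Regard each member of a set $S$ as a *slot* of the same size. For $\sigma>0$, let $\Lambda(\sigma)$ be the $\lambda$-weighted number of slots of size at least $\sigma$. Initially this is the number of retained objects of size at least $\sigma$.

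Suppose $r\ge12$ weights lie strictly between 0 and 1. Sort the slots of these $r$ sets by decreasing size. Cut the list into consecutive groups, closing a group as soon as its unweighted total size reaches $8A$. There are at most $r/4+1$ groups, each of total size less than $9A$.

Let the $r$ weights vary in $[0,1]$ while preserving the weighted number of slots in each group, the total weight, and the objective. These are at most $r/4+3\le r/2$ equations. Move to a vertex of the resulting polytope, which has at most $r/2$ fractional coordinates.

The listed slots of size at least $\sigma$ consist of whole groups and of at most $9A/\sigma$ slots from one more group. So this round changes $\Lambda(\sigma)$ by at most $9A/\sigma$. It also adds only polynomially many bits to the weights.

After at most $\log_2(k^2+3)$ rounds, at most 11 weights are fractional. Set them to zero. This lowers $\Lambda(\sigma)$ by at most $22A/\sigma$, and it does not raise the objective since $c\ge0$. We now have at most $k$ sets of weight 1, with total modified cost at most $c(P)$. For every $\sigma$, the value $\Lambda(\sigma)$ has dropped by at most $EA/\sigma$, where $E=9\log_2(k^2+3)+22$.

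*Step 4: filling the slots.* Take the retained objects in decreasing order of size. Put each one in a free slot of these sets that is at least as large, or reject it if there is none. By (a), the filled columns have total modified cost at most $c(P)$.

Suppose the $j$-th rejected object has size $\sigma$. At that moment, all slots of size at least $\sigma$ hold objects of size at least $\sigma$. Hence $j\le EA/\sigma$, that is, $\sigma\le EA/j$. The rejected objects therefore total at most $EA(1+\ln(k^2+1))$.

Pack them, together with the bundles set aside, by (b). This adds nothing to $c$ and uses at most

$$t(k)=\lceil4E(1+\ln(k^2+1))\rceil+13$$

further columns. Fact (c) completes the proof. □

#### 5.1.5 Proof of Property 6

Again only the core matters. Bundle at scale $\eta A$, which leaves at most $k'/\eta+1$ objects. Find their best partition into $k'$ columns by dynamic programming over subsets.

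To bound its cost, take an optimal balanced partition of the items, and let $w_z$ be the total size of the small items in column $z$. Lay the bundles end to end, and cut the resulting interval into consecutive half-open pieces of lengths $w_z$. Replace the small items of column $z$ by the bundles whose left end lies in piece $z$. Each load changes by less than $2\eta A\le A/4$, so it stays in $[A/4,3A]$. On this interval,

$$|f'(L)-f'(A)|\le\frac{|L-A|}{\min\{L,A\}+\beta}\le\frac{3A}{A+\beta}.$$

The total load is unchanged, so we may replace $f(L)$ by $f(L)-f'(A)L$ when comparing costs. The cost therefore grows by at most $k'\cdot2\eta A\cdot3A/(A+\beta)=6\eta\,u_x(k)$. □

#### 5.1.6 Proof of Property 7

Take two columns $z,z'$ of the same core with $n_z\le n_{z'}$. Let $S$ be the set of rows with a positive count in $z$. The refinement is unsplit, so $z'$ has no samples in these rows. Thus

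$$\mathrm{TV}(P_z,P_{z'})\ge\frac{n_z+\alpha|S|}{n_z+\beta}-\frac{\alpha|S|}{n_{z'}+\beta}\ge\frac{n_z}{n_z+\beta}.$$

By Pinsker's inequality and the triangle inequality,

$$D(P_z\|P_Y)+D(P_{z'}\|P_Y)\ge\mathrm{TV}(P_z,P_{z'})^2.$$

The pair therefore contributes at least $n_z^2/(n_z+\beta)\ge A^2/(4(A+\beta))$ to the first sum in Eq. 2. All terms of that sum are nonnegative, and each core contains $\lfloor k'/2\rfloor\ge k'/3$ disjoint pairs. □

#### 5.1.7 Proof of Theorem 3.1

We first ignore numerical errors. Each value considered in Step 3 of the algorithm is the score of a refinement, namely the chosen candidates padded with empty columns. So the maximum $v$ found there is at most $\bar I_{opt}$.

By Properties 2–4, there is an optimal refinement with $N^*\le N_{max}$ columns that has the form required in Property 7. A block has at most $m$ items, so we may take $k_x\le m$. Let $J^*$ be the numerator of its score. We compare it with two choices of candidates.

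First, choose in each block the candidate of Property 5 for $k_x$, and pad the table to $N^*+N_Xt(m)$ columns. The cost does not exceed that of the optimal refinement, and $R$ is nonincreasing, so the numerator is at least $J^*$. The mass is

$$M(N^*)+t(m)N_X\beta\le(1+t(m)\rho)M(N^*).$$

Hence $v\ge\bar I_{opt}/(1+t(m)\rho)$.

Second, choose the candidate of Property 6 when $k_x<k_0$, and that of Property 5 otherwise. These use at most $\lfloor(1+\eta)N^*\rfloor$ columns, and we pad to that number. By Properties 6 and 7, the numerator is at least $(1-72\eta)J^*$. Hence

$$v\ge\frac{1-72\eta}{1+\eta}\,\bar I_{opt}\ge\frac{\bar I_{opt}}{1+\varepsilon/2}.$$

Together, the two choices give $v\ge\bar I_{opt}/(1+\Delta)$.

The actual algorithm rounds $C$, the values of $R$, and $f(1),\dots,f(n)$ to within $\xi$, and interpolates $f$ linearly. The second differences of $f$ are at least $1/(n+\beta)$, so the interpolant is convex if $\xi\le1/(4(n+\beta))$. Property 5 then applies to it. A refinement has at most $n$ nonempty columns, so its numerator changes by at most $(n+2)\xi$. Both comparisons above thus hold up to an error $O(n\xi)$.

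Put $\zeta=\Delta\alpha^2/(6M(N_X+2)^4)$, which is at most $\Delta\bar I_{opt}/3$ by Property 3. Polynomially many bits of precision ensure that the computed maximum satisfies

$$\bar I_{opt}/(1+\Delta)-\zeta\le v\le\bar I_{opt}+\zeta.$$

Return $\bar I_\varepsilon=(1+\Delta)(v+\zeta)$. Since $\Delta\le1/2$,

$$\bar I_{opt}\le\bar I_\varepsilon\le(1+\Delta)\bar I_{opt}+3\zeta\le(1+2\Delta)\bar I_{opt}.$$

Every step takes polynomial time, apart from the factor $2^{O(k_0/\eta)}$ in Property 6. □

#### 5.1.8 Proof of Property 8

Suppose the instance is solvable. In every block, give each triple and each heavy item its own column. This refinement scores $\tau$.

Now suppose the instance is unsolvable. All implied constants below are absolute. We take $m_0$ large enough that $B\ge\beta$ and every item is at least $\alpha$.

*Step 1: the price of a column.* In both tables, the class sizes are within a factor 4 of one another. The definition of $R$ and Eq. 3 give

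$$0\le R(N)\le M(N)\ln4,\qquad|R'(N)|\le\beta\ln4.\tag{4}$$

For $s\ge a$ we have $|\psi_a(s)-s\ln(s/a)|\le s$. Apply this to all terms of $C$ and $F^0$. Since $\beta/\alpha=m$, $\sum_is_i=qB$ and $s_i/B\in[0.33,0.34]$, we obtain

$$C-N_XF^0=n(\ln m+O(1)).$$

Also $n\ge N^0B$, so $n\le M(N^0)\le n(1+1/\ln m)$. With Eq. 4, this yields $\tau=\ln m+O(1)$. Define

$$\mu=Bf'(B)-f(B)=B-\beta\ln(1+B/\beta).$$

Then $\mu=\beta(\ln m+O(\ln\ln m))$. For $m_0$ large enough, it follows that

$$|\tau\beta-\mu|+\beta\ln4\le B/40.\tag{5}$$

*Step 2: the cost of one block.* Let $g(L)=f(L)-f'(B)L+\mu$. This function is convex, with $g(B)=g'(B)=0$ and $g''\ge1/(3B)$ on $[0,2B]$. Using convexity beyond $2B$, we get for all $L\ge0$

$$g(L)\ge\frac{|L-B|\,\min\{|L-B|,B\}}{6B}.\tag{6}$$

Consider any partition of block $x$, and write its number of columns as $q+p+d_x$. For a column $z$ with $h_z$ heavy items, let $\ell_z=n_z-h_z(B'-B)$. This is the load it would have if heavy items had size $B$. We claim that

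$$g(n_z)\ge g(\ell_z)+h_z\,g(B').$$

This is trivial for $h_z=0$. Otherwise $\ell_z\ge B$, and the claim holds because $s\mapsto g(B+s)$ is convex and vanishes at 0, hence is superadditive on $[0,\infty)$. Summing over the columns of the block, and writing $\Gamma_x=\sum_zg(\ell_z)$, we get

$$\sum_zf(n_z)-F^0\ge\Gamma_x-\mu d_x.\tag{7}$$

Give each light item weight 1 and each heavy item weight 3. Let $w_z$ be the weight of column $z$, so that $0.33w_zB\le\ell_z\le0.34w_zB$. Checking the cases $w_z\le2$ and $w_z\ge4$ gives

$$|\ell_z-B|\ge0.32\,|w_z-3|\,B.$$

By Eq. 6, $g(\ell_z)\ge|w_z-3|B/60$. Since $\sum_z(w_z-3)=-3d_x$, we conclude that

$$\Gamma_x\ge|d_x|B/20.\tag{8}$$

If every $\ell_z$ were equal to $B$, every column would have weight 3, and the light items would solve the instance. So some $\ell_z$ differs from $B$. Both are multiples of $\kappa$, and Eq. 6 gives

$$\Gamma_x\ge\frac{\kappa^2}{6B}=\frac B{60000\,b^2}.\tag{9}$$

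*Step 3: the score.* By Property 2 it suffices to consider an unsplit refinement $T$. Put $d=\sum_xd_x$ and $\Gamma=\sum_x\Gamma_x$, so that $T$ has $N=N^0+d$ columns. By Eqs. 4, 5, 7 and 8,

$$\begin{aligned}M(N)\big(\tau-\tilde I(T)\big)&=\tau\beta d+\Big(\sum_zf(n_z)-N_XF^0\Big)+R(N)-R(N^0)\\&\ge\Gamma+(\tau\beta-\mu)d-\beta|d|\ln4\\&\ge\Gamma-|d|B/40\ \ge\ \Gamma/2.\end{aligned}$$

Eq. 8 and $\beta\le B$ also give $M(N)\le M(N^0)+\beta|d|\le2n+20\Gamma$. By Eq. 9, $\Gamma\ge\Gamma_0=N_XB/(60000b^2)$, and $\Gamma_0\le n/10$. Therefore

$$\tau-\tilde I(T)\ge\frac\Gamma{4n+40\Gamma}\ge\frac{\Gamma_0}{4n+40\Gamma_0}\ge\frac{\Gamma_0}{8n}\ge\frac{\rho\ln m}{480000\,b^2}.$$

The last inequality uses $B\ge\beta\ln m$ and $\rho\le N_X\beta/n$. □

#### 5.1.9 Proof of Theorem 3.2

Given a unary 3-Partition instance, choose $m$ polynomial in $q$ and $b$ such that

$$m\ge\max\{m_0,\ 3q+1,\ 100b/\alpha\},\qquad m^\delta\ge2\cdot10^6b^2,\qquad m^\gamma\ge q(\ln m+2).$$

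For (i), build the root table. For (ii), build the cyclic table with an integer $B'\in[\beta m^\gamma,2\beta m^\gamma]$. Its class sizes are equal. Since $B'\ge qB\ge\beta$, its share of pseudocounts $\rho=\beta/(\beta+qB+B')$ lies in $[m^{-\gamma}/6,m^{-\gamma}]$. Both tables have polynomially many cells and samples.

The error $\rho m^{-\delta}\ln m$ is less than a quarter of the gap in Property 8, and $\tau$ can be evaluated in polynomial time to within an eighth of that gap. An estimate of $\bar I_{opt}$ with this error therefore decides the instance. Since $\bar I_{opt}\le\ln m$, so does an estimate within a factor $1+\rho m^{-\delta}$.

For the last claim, the assumption and the NP-completeness of unary 3-Partition give a rational $c>0$ such that instances of length $\ell$ cannot be decided in time $O(2^{\ell^c})$. Put $K=5/c$, and build the root table with $m=2^{\lceil\ell^{c/2}\rceil}$. As $q,b\le\ell$, for large $\ell$ Property 8 applies and $\ln^Km\ge2\cdot10^6b^2$. A polynomial-time algorithm with factor $1+\rho/\ln^Km$ would then decide the instance in time $2^{O(\ell^{c/2})}$, a contradiction. □
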